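# A Short Proof of the Fierro–Bunch Subspace Bounds for Two-Sided Orthogonal Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A URV or ULV decomposition approximates the singular subspaces of a matrix, and Fierro and Bunch bounded the errors in terms of the blocks of the triangular factor. We give a short, self-contained proof of their 2-norm bounds. As in their work, we need $\sigma_k>\sigma_{k+1}$ at the numerical rank $k$, and each upper bound needs a positive denominator. The upper bounds come from evaluating one inner product in two ways, and the lower bounds from a summation by parts. Under the same assumptions, all three URV inequalities come out stronger. The upper bounds hold with tangents in place of sines, and the lower bound improves to $\|F\|/\|A\|$, where $F$ is the off-diagonal block. Each of the three is attained by a $2\times2$ matrix.

## 1. Introduction

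The singular value decomposition (SVD) gives the numerical range and nullspace of a matrix, but it is expensive to update. Stewart's rank revealing URV and ULV decompositions [11, 12] are easier to update and give approximations to these subspaces. For $A\in\mathbb R^{m\times n}$ and $1\le k<\min(m,n)$, a URV decomposition has the form

$$
A=[U_{Rk}\ \ U_{Rk}^\perp]\begin{bmatrix}R_k&F\\0&G\end{bmatrix}[V_{Rk}\ \ V_{R0}]^T, \tag{1}
$$

and a ULV decomposition has the form

$$
A=[U_{Lk}\ \ U_{Lk}^\perp]\begin{bmatrix}L_k&0\\H&E\end{bmatrix}[V_{Lk}\ \ V_{L0}]^T. \tag{2}
$$

The outer factors are orthogonal, and $R_k$ and $L_k$ are $k\times k$. Any zero rows of the middle factor are included in $G$, or in $H$ and $E$, which changes no norm. We do not require $m\ge n$ or triangular diagonal blocks, so the transpose of (2) is an instance of (1).

Fierro and Bunch [4, Theorems 2.2 and 2.4] bounded the distances between the subspaces in (1) or (2) and those of the SVD. Related results for block triangular matrices appear in [2, 7]. The proof in [4] couples the left and right subspaces, in the manner of Wedin [13]. It expresses the error matrix on each side through the one on the other side, substitutes, and solves an inequality in which the unknown occurs twice. Cai and Zhang [1, Proposition 1] later obtained the URV nullspace upper bound in another notation, and Lyu and Wang [6, Proposition 3.6] gave a more direct derivation of it.

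Our aims are (i) to prove the URV theorem without coupling the two sides, (ii) to record the stronger inequalities that result, and (iii) to deduce the ULV theorem from it. The idea is to apply $A^TA$ to a single vector of the approximate subspace and measure how far the result lies from that subspace.

The proofs are in §2. In §3 we give examples of equality, in §4 we compare the argument with earlier ones, and §5 concludes.

Throughout, $\|\cdot\|$ is the 2-norm, $\mathcal R(C)$ is the range of $C$, and $d(z,\mathcal X)$ is the distance from a vector $z$ to a subspace $\mathcal X$. We write the SVD as

$$
A=[U_k\ \ U_k^\perp]\begin{bmatrix}\Sigma_k&0\\0&\Sigma_0\end{bmatrix}[V_k\ \ V_0]^T .
$$

The singular values are $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_j=0$ for $j>\min(m,n)$. As in [4], we assume $\sigma_k>\sigma_{k+1}$ and put $\eta=\sigma_{k+1}/\sigma_k$.

## 2. Subspace Bounds

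We use the standard distance between subspaces [5].

**Definition.** For subspaces $\mathcal S_1,\mathcal S_2$ of equal dimension,

$$
\operatorname{dist}(\mathcal S_1,\mathcal S_2)=\max_{x\in\mathcal S_1,\ \|x\|=1}d(x,\mathcal S_2)=\max\{x^Tw:\ x\in\mathcal S_1,\ w\perp\mathcal S_2,\ \|x\|=\|w\|=1\}.
$$

If $Z_1,Z_2$ are orthonormal bases of the two subspaces, the distance equals $(1-\sigma_{\min}^2(Z_1^TZ_2))^{1/2}$. It is therefore symmetric. By the second expression in the definition, it is also unchanged when both subspaces are replaced by their orthogonal complements.

All the upper bounds rest on the following lemma. It is the computation behind the Davis–Kahan $\tan\theta$ theorem [3], carried out for one pair of vectors.

**Lemma 2.1.** *Let $C$ be a matrix and let $\mathcal X,\mathcal W$ be nonzero subspaces with $C^TC\,\mathcal W\subseteq\mathcal W$. Choose unit vectors $x\in\mathcal X$ and $w\in\mathcal W$ that maximize $x^Tw$, and write the maximum as $\sin\psi$ with $0\le\psi\le\pi/2$. Then*

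$$
\bigl|\,\|Cx\|^2-\|Cw\|^2\,\bigr|\,\sin\psi\ \le\ d(C^TCx,\mathcal X)\,\cos\psi .
$$

*Proof.* By maximality, the orthogonal projection of $x$ on $\mathcal W$ is $w\sin\psi$, and that of $w$ on $\mathcal X$ is $x\sin\psi$. Thus $w=x\sin\psi+y$ with $y\perp\mathcal X$ and $\|y\|=\cos\psi$. Evaluate $x^TC^TCw$ first from $C^TCw\in\mathcal W$ and then from this splitting of $w$:

$$
\|Cw\|^2\sin\psi\ =\ x^TC^TCw\ =\ \|Cx\|^2\sin\psi+y^TC^TCx .
$$

The last term has absolute value at most $d(C^TCx,\mathcal X)\cos\psi$. ∎

### 2.1. Bounds for the URV Decomposition

Put $\alpha=\sigma_{\min}(R_k)$, and define $\theta,\phi\in[0,\pi/2]$ by

$$
\sin\theta=\operatorname{dist}(\mathcal R(V_0),\mathcal R(V_{R0})),\qquad
\sin\phi=\operatorname{dist}(\mathcal R(U_k),\mathcal R(U_{Rk})).
$$

The main theorem of Fierro and Bunch [4, Theorem 2.2] states that

$$
\frac{\|F\|}{\|A\|+\eta\|G\|}\le\sin\theta\le\frac{\alpha\|F\|}{\alpha^2-\sigma_{k+1}^2},
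\qquad
\sin\phi\le\frac{\|F\|\,\|G\|}{\sigma_k^2-\|G\|^2}. \tag{3}
$$

Positivity of the denominators is implicit there, since the proof divides by them. Because $\sin\le\tan$ and $\eta\|G\|\ge0$, the next theorem contains (3).

**Theorem 2.2 (URV bounds).** *Let $A$ have the decomposition (1), with $\sigma_k>\sigma_{k+1}$.*

*(a) If $\alpha>\sigma_{k+1}$, then $\displaystyle\tan\theta\le\frac{\alpha\|F\|}{\alpha^2-\sigma_{k+1}^2}$.*

*(b) If $\sigma_k>\|G\|$, then $\displaystyle\tan\phi\le\frac{\|F\|\,\|G\|}{\sigma_k^2-\|G\|^2}$.*

*(c) With no further assumption, $\displaystyle\sin\theta\ge\frac{\|F\|}{\|A\|}$.*

*Proof.* Let $\mathcal X=\mathcal R(V_{Rk})$, so that $\sin\theta=\operatorname{dist}(\mathcal X,\mathcal R(V_k))$. For $x=V_{Rk}z$, we read off from (1) that

$$
\|Ax\|=\|R_kz\|,\qquad d(A^TAx,\mathcal X)=\|V_{R0}^TA^TAx\|=\|F^TR_kz\|. \tag{4}
$$

(a) Apply Lemma 2.1 to $A$, $\mathcal X$ and $\mathcal R(V_0)$, for which $\psi=\theta$. Here $\|Aw\|\le\sigma_{k+1}$. By (4), $\|Ax\|\ge\alpha$ and $d(A^TAx,\mathcal X)\le\|F\|\,\|Ax\|$. Dividing the inequality of the lemma by $\|Ax\|$ gives

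$$
\|F\|\cos\theta\ \ge\ \Bigl(\|Ax\|-\frac{\sigma_{k+1}^2}{\|Ax\|}\Bigr)\sin\theta\ \ge\ \Bigl(\alpha-\frac{\sigma_{k+1}^2}{\alpha}\Bigr)\sin\theta .
$$

(b) Apply Lemma 2.1 to $A^T$, $\mathcal R(U_{Rk}^\perp)$ and $\mathcal R(U_k)$, for which $\psi=\phi$. Here $\|A^Tw\|\ge\sigma_k$. Writing $x=U_{Rk}^\perp z$, we have $\|A^Tx\|=\|G^Tz\|\le\|G\|$ and $U_{Rk}^TAA^Tx=FG^Tz$. Hence

$$
\|F\|\,\|G\|\cos\phi\ \ge\ (\sigma_k^2-\|G\|^2)\sin\phi .
$$

(c) Take any unit vector $x=V_{Rk}z$, and let $x_j$ be its orthogonal projection on the span of the first $j$ right singular vectors. Every $x_j$ lies within angle $\theta$ of $\mathcal X$, that is,

$$
d(x_j,\mathcal X)\le\|x_j\|\sin\theta .
$$

For $j\le k$ this holds because $x_j\in\mathcal R(V_k)$. For $j>k$ it holds because the distance from $x_j$ to the line through $x$ is $\|x_j\|\,\|x-x_j\|$, and $\|x-x_j\|\le\|x-x_k\|\le\sin\theta$.

Summation by parts gives $A^TAx=\sum_{j=1}^n\delta_jx_j$, where $\delta_j=\sigma_j^2-\sigma_{j+1}^2\ge0$. Since $\sum\delta_j=\|A\|^2$ and $\sum\delta_j\|x_j\|^2=\|Ax\|^2$, the triangle and Cauchy–Schwarz inequalities yield

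$$
d(A^TAx,\mathcal X)\ \le\ \sin\theta\sum_j\delta_j\|x_j\|\ \le\ \sin\theta\,\|A\|\,\|Ax\| .
$$

By (4), this says $\|F^TR_kz\|\le\sin\theta\,\|A\|\,\|R_kz\|$ for all $z$, which is (c) when $R_k$ is nonsingular. If $R_k$ is singular, then $\mathcal X$ contains a nonzero null vector of $A$. That vector is orthogonal to $\mathcal R(V_k)$, so $\sin\theta=1\ge\|F\|/\|A\|$. ∎

The computable bounds of [4, Corollary 2.3] follow, again in a stronger form.

**Corollary 2.3 (A posteriori URV bounds).** *If $\|G\|<\alpha$ in (1), then*

$$
\frac{\|F\|}{\|A\|}\le\sin\theta\le\tan\theta\le\frac{\alpha\|F\|}{\alpha^2-\|G\|^2},
\qquad
\tan\phi\le\frac{\|F\|\,\|G\|}{\alpha^2-\|G\|^2}.
$$

*Proof.* Setting $G$ to zero in (1) leaves a matrix of rank at most $k$, so $\sigma_{k+1}\le\|G\|$. Also $\|Ax\|\ge\alpha\|x\|$ on the $k$-dimensional space $\mathcal R(V_{Rk})$, so $\alpha\le\sigma_k$. Thus all parts of Theorem 2.2 apply, and we substitute these two estimates. ∎

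### 2.2. Bounds for the ULV Decomposition

Put $\beta=\sigma_{\min}(L_k)$, and define $\theta_L,\phi_L\in[0,\pi/2]$ by

$$
\sin\theta_L=\operatorname{dist}(\mathcal R(V_0),\mathcal R(V_{L0})),\qquad
\sin\phi_L=\operatorname{dist}(\mathcal R(U_k),\mathcal R(U_{Lk})).
$$

The next result contains [4, Theorem 2.4], which has $\|A\|+\eta\|E\|$ in place of $\|A\|$ and a sine in place of the tangent.

**Theorem 2.4 (ULV bounds).** *Let $A$ have the decomposition (2), with $\sigma_k>\sigma_{k+1}$. Then $\sin\phi_L\ge\|H\|/\|A\|$. If also $\beta>\sigma_{k+1}$, then*

$$
\tan\phi_L\le\frac{\beta\|H\|}{\beta^2-\sigma_{k+1}^2},
\qquad
\sin\theta_L\le\frac{\sigma_{k+1}\|H\|}{\beta^2-\sigma_{k+1}^2}.
$$

*Proof.* The bounds on $\phi_L$ are parts (c) and (a) of Theorem 2.2 applied to $A^T$. Since $A^TU_{Lk}=V_{Lk}L_k^T$, every unit vector in $\mathcal R(V_{Lk})$ has the form $A^Tu$ with $u\in\mathcal R(U_{Lk})$ and $\|u\|\le1/\beta$. Its distance from $\mathcal R(V_k)$ is

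$$
\|V_0^TA^Tu\|=\|\Sigma_0^T(U_k^\perp)^Tu\|\le(\sigma_{k+1}/\beta)\sin\phi_L .
$$

Hence $\sin\theta_L\le(\sigma_{k+1}/\beta)\sin\phi_L$, and the last bound follows. ∎

When $\|E\|<\beta$, Corollary 2.3 applied to $A^T$ gives the a posteriori ULV bounds of [4, Corollary 2.5].

## 3. Examples of Equality

Take $k=1$ and

$$
A=\begin{bmatrix}a&f\\0&g\end{bmatrix},\qquad a,f>0,\quad g\ge0,
$$

with identity outer factors in (1). Then $\sigma_1>g$ and $\sigma_2=ag/\sigma_1<a\le\sigma_1$, so all the hypotheses of Theorem 2.2 hold. Every subspace in the proofs of (a) and (b) is now a line in the plane, and every estimate there is an equality:

$$
\tan\theta=\frac{af}{a^2-\sigma_2^2},\qquad \tan\phi=\frac{fg}{\sigma_1^2-g^2}.
$$

If $g=0$, the first right singular vector is $(a,f)^T/\|A\|$. Then $\sin\theta=f/\|A\|$, so (c) is attained as well.

## 4. Comparison with Earlier Proofs

**The coupled argument.** The proof of (3) in [4] uses a preliminary lemma on the left angle, four matrix identities linking the left and right errors, and a fifth identity for $F$. Its lower bound passes through the left angle, which is the source of the term $\eta\|G\|$. In Theorem 2.2, one scalar identity gives both upper bounds. No matrix is inverted, neither angle enters the estimates for the other, and the three parts are proved independently. We keep one linking step, at the end of the proof of Theorem 2.4. It is equation (12) of [4] in vector form.

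**One-sided perturbation bounds.** The results in [1, Proposition 1] and [6, Proposition 3.6] give part (a) with a sine, and contain no lower bound. The derivation in [6] needs an exact Hadamard product formula for the error matrix and a separate norm estimate for such products. Those papers also treat the Frobenius norm, which we do not.

**The $\tan\theta$ theorem.** We claim no novelty for the technique of Lemma 2.1. When $\mathcal X$ is a line, it is the familiar residual estimate for an approximate eigenvector [10, Chapter 11]. Part (b) is also a special case of the $\tan\theta$ theorem for $AA^T$, in the form given in [9] and [8, Proposition 1].

Part (a) does not follow by quoting that theorem for $A^TA$. Doing so gives the numerator $\|R_k^TF\|$, which can be as large as $\|R_k\|\,\|F\|$, whereas (a) has $\sigma_{\min}(R_k)\|F\|$. The simplification here comes from keeping the same vector $x$ in the residual and in the gap. A large $\|Ax\|$ increases the residual bound linearly but the gap quadratically, so the worst case is $\|Ax\|=\alpha$.

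**The lower bound.** For $k=n-1$, part (c) is the first inequality of [4, Theorem 3.1]. Summation by parts over spectral projections is a standard device, but we know of no earlier statement of (c) for general $k$.

## 5. Conclusion

The URV bounds of Fierro and Bunch follow from estimating one quantity, the distance from $A^TAx$ to the approximate subspace, together with its analogue for $AA^T$. Estimating it from below at an extremal vector gives the upper bounds, and estimating it from above at every vector gives the lower bound. The ULV bounds follow by transposition and one further step. Under the original assumptions ($\sigma_k>\sigma_{k+1}$ and positive denominators), the argument strengthens all three URV inequalities to forms that are attained in dimension two.
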